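# Linear Index Coding and Change of Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the optimal length $\ell_t$ of a vector linear index code can depend on the block length $t$. We answer this for every finite range of block lengths, when the characteristic is fixed and the field size is free. A finite sequence $\ell_1,\dots,\ell_T$ arises from a non-complete side information digraph if and only if $\ell_1\ge2$, $\ell_{t+1}\ge\ell_t+2$ and $\ell_{s+t}\le\ell_s+\ell_t$. Every such sequence already arises from an undirected graph.

We also study the digraph $H^q_{k,t}$ that is universal for codes with $k$ transmissions and block length $t$ over $\mathbb F_q$. Let $k\ge2t$ and $\tau=at-b$ with $a\ge1$ and $0\le b<t$. For every $q$, this digraph needs at least $ak-2b$ linear transmissions at block length $\tau$ over any finite field, and this many suffice over a large extension of $\mathbb F_q$. This is the formula that Stahl conjectured for multicolourings of Kneser graphs. Over $\mathbb F_q$ itself the answer is $k-b$ instead, provided that $\tau\le t$ and $k\ge\max\{(t+1)^2,28\}$.

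## I. Introduction

In index coding, which goes back to Birk and Kol [1], a sender serves several receivers with one broadcast by exploiting what each of them already knows. The best scalar linear code is described by the minrank of the side information graph [2]. Splitting each message into $t$ symbols can lower the rate [3], [4], [5], and the limiting linear rate is the fractional Haemers bound studied in [6].

Ebrahimi and Jafari Siavoshani [7], [8], extending work on undirected graphs [9], [10], showed that scalar linear codes of length $k$ over $\mathbb F_q$ are governed by one universal digraph $H^q_k$. They used it to bound the cost of changing the field. Their vector linear index has a second parameter, the block length, and this suggests the following question. What does it cost to change the block length, and, more generally, which sequences occur as the optimal lengths of one problem at block lengths $1,\dots,T$? We are not aware of an earlier treatment of this question.

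Two operations constrain the answer. Codes can be concatenated, and over a large field one can give up one symbol per message and save two transmissions. Our main result, Theorem 2, says that there are no other constraints, when the characteristic is fixed and the field size is free. This holds even for undirected graphs. Theorem 1 gives the exact optimum, over large extension fields and at all block lengths, for the vector version $H^q_{k,t}$ of the universal digraph with $k\ge2t$. It holds for every $q$, including $q=2$. Theorem 3 shows that, for large $k$, the saving from lowering the block length is exactly halved if the field may not be extended.

The closest earlier work concerns colouring. Stahl [11] used the analogous two operations for multicolourings. He conjectured that the Kneser graph $K(k,t)$, $k\ge2t$, has $(at-b)$-fold chromatic number $ak-2b$. The case $a=1$ follows from Lovász's theorem [12], and the general case is open to our knowledge; see [13]. For linear codes, a theorem of Alishahi and Meunier [14] gives the lower bound $(k-2t)/2+2$ on the minrank of the complement of $K(k,t)$ over every field. Golovnev and Haviv [15] studied Stahl's formula for real orthogonal representations of Kneser graphs. They proved it for $t=2$, and for $b=1$ up to an additive term independent of $k$.

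We obtain the exact formula for linear codes, together with its simultaneous version for many block lengths. Our graphs are built from subspaces rather than subsets, so these results do not settle Stahl's conjecture itself. The proofs use no topology.

Section II fixes notation and defines the universal digraphs. Theorems 1 and 2 are proved in §III and §IV. Section V contains consequences for coding rates and the result for a fixed field.

## II. Notation and Problem Statement

### A. Notation and Preliminaries

We write $[m:n]=\{m,\dots,n\}$ and $[i]_q=(q^i-1)/(q-1)$. Thus an $i$-dimensional space over $\mathbb F_q$ has $[i]_q$ one-dimensional subspaces and $[i]_q$ hyperplanes.

Digraphs are finite, non-empty and loopless. The complement $\overline G$ has as arcs the ordered pairs of distinct vertices that are not arcs of $G$. We call $G$ *complete* if $\overline G$ has no arcs, and *undirected* if its arc relation is symmetric.

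**Definition 1** ([7]). We write $G\preccurlyeq H$ if there is a homomorphism from $\overline G$ to $\overline H$, that is, a map on vertices that takes arcs to arcs.

For subspaces $X,Y$ of a finite-dimensional space, put
$$\Delta(X,Y)=\dim(X+Y)-\dim Y=\dim X-\dim(X\cap Y).$$
This is $0$ if $X\subseteq Y$, and it is $\dim X-\dim Y$ if $Y\subseteq X$. Since $\dim(X+Y+Z)-\dim(Y+Z)\le\Delta(X,Y)$, we have the triangle inequality
$$\Delta(X,Z)\le\Delta(X,Y)+\Delta(Y,Z).\tag{1}$$

### B. Problem Statement

In the problem described by $G$, receiver $v$ wants a message $x_v$ and knows $x_w$ for every arc $(v,w)$ of $G$.

**Definition 2.** A *$(k,t)$-code* for $G$ over $\mathbb F_q$ is a linear map from the messages $x_v\in\mathbb F_q^t$ to a broadcast in $\mathbb F_q^k$, from which each receiver can recover its message using its side information. Let $L_q(G,t)$ be the least $k$ for which such a code exists. For a prime $p$, let
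$$\Lambda_p(G,t)=\min\{L_q(G,t): q\text{ is a power of }p\}.$$
The sequence $\Lambda_p(G,1),\Lambda_p(G,2),\dots$ is the *profile* of $G$ in characteristic $p$.

The vector linear index of [7] is $L_q(G,t)/t$. We fix the characteristic so that any two of the codes considered can be concatenated into a linear code. A complete digraph has $L_q(G,t)=t$, so the question of interest is which profiles non-complete digraphs can have.

**Definition 3.** For $k\ge t\ge1$, the vertices of $H^q_{k,t}$ are the pairs of subspaces $(A,B)$ with $A\oplus B=\mathbb F_q^k$ and $\dim A=t$. Its complement has an arc from $(A,B)$ to $(A',B')$ if and only if $A'\subseteq B$.

For $t=1$ this is the digraph $H^q_k$ of [7], [8]. The following lemma is the routine vector form of their characterization.

**Lemma 1.** *$G$ has a $(k,t)$-code over $\mathbb F_q$ if and only if $G\preccurlyeq H^q_{k,t}$, that is, if and only if there are decompositions $\mathbb F_q^k=U_v\oplus W_v$ with $\dim U_v=t$ and*
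$$U_w\subseteq W_v\quad\text{for every arc }(v,w)\text{ of }\overline G.\tag{2}$$

*Proof.* Write the broadcast as $\sum_vM_vx_v$, and let $U_v$ be the image of $M_v$. Let $I_v$ be the sum of the $U_w$ over all arcs $(v,w)$ of $\overline G$. Receiver $v$ can decode exactly when $M_v$ is injective and $U_v\cap I_v=0$. In that case, extend $I_v$ to a complement $W_v$ of $U_v$. Conversely, given the decompositions, take $M_v$ to be any injection with image $U_v$. ∎

From now on we identify a code with such a family $(U_v,W_v)$. By (2), a $(k,t)$-code for a non-complete digraph has $k\ge2t$.

## III. Change of Block Length via Graph Homomorphism

By Lemma 1 and composition of homomorphisms, any linear code for $H^q_{k,t}$ gives a code with the same parameters for every digraph that has a $(k,t)$-code over $\mathbb F_q$. The next theorem therefore determines the worst-case cost of changing the block length when field extensions are allowed.

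**Theorem 1.** *Let $k\ge2t\ge2$, and let $\tau=at-b$ with integers $a\ge1$ and $0\le b<t$. For all prime powers $q$ and $q'$,*
$$L_{q'}(H^q_{k,t},\tau)\ge ak-2b.$$
*Equality holds if $q'$ is a power of $q$ and $q'\ge2|V(H^q_{k,t})|$.*

The idea of the lower bound is as follows. A code of block length $\tau$ induces an inclusion-preserving map on subspaces. Call a one-dimensional extension cheap if it raises the dimension of the image by less than $a$. A suitable walk with $t$ cheap extensions would contradict decodability. This forces cheap extensions to be so rare that some chain of subspaces avoids them all.

We need two lemmas. Part (iii) of the first is the linear counterpart of Stahl's homomorphism $K(k,t)\to K(k-2,t-1)$ [11].

**Lemma 2.** *Let $G$ be a non-complete digraph with $m$ vertices.*

*(i) $L_q(G,s+t)\le L_q(G,s)+L_q(G,t)$. Also, $L_{q'}(G,t)\le L_q(G,t)$ if $q'$ is a power of $q$.*

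*(ii) If $t\ge2$, then $L_q(G,t-1)\le L_q(G,t)-1$.*

*(iii) If $t\ge2$ and $q\ge2m$, then $L_q(G,t-1)\le L_q(G,t)-2$.*

*Proof.* Part (i) follows by concatenation and by extension of scalars. For the other parts, let $(U_v,W_v)$ be a $(k,t)$-code.

(ii) Fix a hyperplane $K$. Choose $U'_v\subseteq U_v\cap K$ of dimension $t-1$, and extend $W_v\cap K$ to a complement $W'_v$ of $U'_v$ in $K$. These subspaces satisfy (2).

(iii) A space over $\mathbb F_q$ is not a union of $q$ or fewer proper subspaces. Hence some vector $x$ lies outside all the $U_v$ and $W_v$. Write $x=u_v+w_v$ with $u_v\in U_v$ and $w_v\in W_v$. Both terms are non-zero, so $x$ and $u_v$ are linearly independent. Applying the same covering fact to the functionals that vanish at $x$, we find a functional $y$ with $y(x)=0$ and $y(u_v)\ne0$ for all $v$. Then also $y(w_v)\ne0$.

Let $K=\ker y$. The spaces $U_v\cap K$ and $W_v\cap K$ have dimensions $t-1$ and $k-t-1$. Their direct sum does not contain $x$, because $u_v\notin K$. Their images in $K/\langle x\rangle$ therefore have the same dimensions and are complementary. They satisfy (2), so they form a $(k-2,t-1)$-code. ∎

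The next lemma passes from the subspaces of a code to their spans, a device also used in [14] and [16].

**Lemma 3.** *Suppose that $H^q_{k,t}$ has a $(d,\tau)$-code over a finite field $F$. Then there is an inclusion-preserving map $\phi$ from subspaces of $\mathbb F_q^k$ to subspaces of $F^d$ such that*
$$\Delta(X,Y)\ge t\ \Longrightarrow\ \Delta(\phi(X),\phi(Y))\ge\tau.\tag{3}$$
*In particular, $\tau\le\dim\phi(X)\le d-\tau$ whenever $t\le\dim X\le k-t$.*

*Proof.* Let $\phi(X)$ be the sum of the spaces $U_{(A,B)}$ over all vertices $(A,B)$ with $A\subseteq X$. Suppose that $\Delta(X,Y)\ge t$. Choose a $t$-dimensional $A\subseteq X$ with $A\cap Y=0$, and a complement $B$ of $A$ that contains $Y$. Then $U_{(A,B)}\subseteq\phi(X)$, while $\phi(Y)\subseteq W_{(A,B)}$ by (2). This proves (3). For the last assertion, apply (3) to the pairs $(X,0)$ and $(\mathbb F_q^k,X)$. ∎

*Proof of Theorem 1.* The digraph $H^q_{k,t}$ is non-complete and has a $(k,t)$-code over $\mathbb F_q$. For the upper bound, concatenate $a$ copies of this code, extend scalars to $\mathbb F_{q'}$, and apply Lemma 2(iii) $b$ times.

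For the lower bound, take a $(d,\tau)$-code over $\mathbb F_{q'}$ and the map $\phi$ of Lemma 3. Fix $i\in[t:k-t-1]$. Call a pair $X\subset Y$ of dimensions $i$ and $i+1$ *cheap* if
$$\dim\phi(Y)-\dim\phi(X)\le a-1.$$
The cheap pairs are the edges of a bipartite graph $\Gamma_i$ on the subspaces of these two dimensions.

We claim that $\Gamma_i$ has no non-empty subgraph of minimum degree greater than $[t-1]_q$. Suppose it has one. Starting at an $i$-dimensional vertex $X_0$ of that subgraph, we construct in it a walk $X_0,Y_0,X_1,\dots,X_{t-1},Y_{t-1}$ with
$$\Delta(X_j,X_0)=j,\qquad\Delta(Y_j,X_0)=j+1.$$

- Given $X_j$ with $j\le t-1$, exactly $[j]_q\le[t-1]_q$ spaces of dimension $i+1$ lie between $X_j$ and $X_j+X_0$. Choose a neighbour $Y_j$ that is not one of them.
- Given $Y_j$ with $j\le t-2$, the space $Y_j\cap X_0$ has codimension $j+1$ in $Y_j$. It lies in $[j+1]_q\le[t-1]_q$ hyperplanes of $Y_j$. Choose a neighbour $X_{j+1}$ that is not one of them. Then $X_{j+1}+X_0=Y_j+X_0$.

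At the end, $\Delta(Y_{t-1},X_0)=t$. Now apply (1) to the images of the walk under $\phi$. Downward steps contribute $0$, and each of the $t$ upward steps contributes at most $a-1$. Hence
$$\Delta(\phi(Y_{t-1}),\phi(X_0))\le t(a-1)<\tau.$$
This contradicts (3) and proves the claim.

Let $n_i$ be the number of $i$-dimensional subspaces. Repeatedly deleting a vertex of minimum degree shows that $\Gamma_i$ has at most $[t-1]_q(n_i+n_{i+1})$ edges. The total number of pairs $X\subset Y$ of these dimensions is $n_i[k-i]_q=n_{i+1}[i+1]_q$. So the fraction that are cheap is at most
$$\frac{[t-1]_q}{[k-i]_q}+\frac{[t-1]_q}{[i+1]_q}.$$

Choose a uniformly random chain $Z_t\subset Z_{t+1}\subset\dots\subset Z_{k-t}$ with $\dim Z_i=i$. The expected number of cheap consecutive pairs is at most
$$2\sum_{h=t+1}^{k-t}\frac{[t-1]_q}{[h]_q}\le2\sum_{h=t+1}^{k-t}q^{t-1-h}<\frac{2}{q(q-1)}\le1.$$
Thus some chain has no cheap pair. For that chain, Lemma 3 gives
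$$d-2\tau\ge\dim\phi(Z_{k-t})-\dim\phi(Z_t)\ge a(k-2t).$$
Therefore $d\ge2\tau+a(k-2t)=ak-2b$. ∎

## IV. A Characterization of Block Length Profiles

Theorem 1 describes what one code implies at other block lengths. Several codes together can imply more, since they can be concatenated with one another. We now determine all constraints of this kind.

**Definition 4.** An integer sequence $\ell_1,\dots,\ell_T$ is *admissible* if
$$\ell_1\ge2,\qquad\ell_{t+1}\ge\ell_t+2,\qquad\ell_{s+t}\le\ell_s+\ell_t$$
whenever the indices lie in $[1:T]$. Equivalently, the numbers $e_t=\ell_t-2t$ are non-negative, non-decreasing and subadditive.

**Theorem 2.** *For a prime $p$ and integers $\ell_1,\dots,\ell_T$, the following are equivalent.*

*(a) Some non-complete digraph $G$ has $\Lambda_p(G,t)=\ell_t$ for all $t\in[1:T]$.*

*(b) The sequence is admissible.*

*(c) For every sufficiently large prime power $q$, there is a non-complete undirected graph $G$ such that*
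$$L_q(G,t)=\ell_t\le L_{q'}(G,t)$$
*for all $t\in[1:T]$ and all prime powers $q'$.*

Clearly (c) implies (a). Lemma 2, applied over a large common extension field, shows that (a) implies (b). It remains to prove that (b) implies (c). If $e_1=0$, then $\ell_t=2t$ for all $t$, and the graph with two isolated vertices works. So we fix an admissible sequence with $e_1\ge1$.

We first construct the graph. Give each space $V_j=\mathbb F_q^{\ell_j}$, $j\in[1:T]$, the standard dot product. A *tuple* is a sequence $X=(X^1,\dots,X^T)$ of subspaces $X^j\subseteq V_j$. Inclusion and orthogonal complement of tuples are taken coordinatewise. Put $n=e_T$. For $r\in[0:n]$, *level $r$* is the set
$$\mathcal L_r=\{X:\dim X^j=j+\min(r,e_j)\text{ for all }j\}.$$
The map $X\mapsto X^\perp$ is a bijection between $\mathcal L_0$ and $\mathcal L_n$. A *flag* is a chain $Z_0\subset\dots\subset Z_n$ with $Z_r\in\mathcal L_r$. The group $\prod_j\mathrm{GL}(V_j)$ acts transitively on each level and on the set of flags.

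The vertices of our graph $G_q$ are the tuples $P\in\mathcal L_0$ with $P^j\cap(P^j)^\perp=0$ for all $j$. Two vertices $P,Q$ are adjacent in the complement $\overline{G_q}$ if and only if $P\subseteq Q^\perp$. This relation is symmetric and has no loops. Coordinate subspaces show that it is non-empty, so $G_q$ is undirected and non-complete.

The map $P\mapsto(P^t,(P^t)^\perp)$ shows that $G_q\preccurlyeq H^q_{\ell_t,t}$. Hence
$$L_q(G_q,t)\le\ell_t\qquad(t\in[1:T]).\tag{4}$$

The idea of the matching lower bound is as follows. A shorter code would again give many walks of small total cost. We shall show that the two ends of a random walk are almost independent. Consequently, inside any large set of suitable vertices, a fixed fraction of the pairs $(Q,P)$ would have $U_P\cap W_Q\ne0$. On the other hand, linear algebra produces a large set in which this fraction is as small as we like.

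Below, $o(1)$ denotes a quantity that tends to $0$ as $q\to\infty$, at a rate depending only on $\ell_1,\dots,\ell_T$. Let $\mu$ be the uniform probability measure on $\mathcal L_0$. For a tuple $Y$ on any level, let $\mu_Y$ be the uniform measure on the members of $\mathcal L_0$ contained in $Y$. The facts in the next lemma are standard, and we include proofs for completeness.

**Lemma 4.** *(i) Fix a subspace $S\subseteq\mathbb F_q^m$. A uniformly random $i$-dimensional subspace $X$ has $\dim(X+S)=\min(m,i+\dim S)$ with probability at least $1-m/q$.*

*(ii) The vertices of $G_q$ have measure $1-o(1)$ in $\mathcal L_0$.*

*(iii) If $\mathcal P\subseteq\mathcal L_0$, $r\ge1$ and $Y$ is uniform in $\mathcal L_r$, then $\mathbb E\,|\mu_Y(\mathcal P)-\mu(\mathcal P)|\le q^{-1/2}$.*

*Proof.* (i) Choose a random basis of $X$, one vector at a time. As long as $S$ and the earlier vectors span a proper subspace, the next vector falls in that subspace with probability at most $1/q$.

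(ii) For a $j\times\ell_j$ matrix $M$ of variables, $\det(MM^{\mathsf T})$ has degree $2j$, and it equals $1$ at $M=(I\mid0)$. By the Schwartz–Zippel lemma, it vanishes at a random matrix with probability at most $2j/q$. Conditioning on full rank can only lower this probability, and it makes the row space uniform. The row space meets its orthogonal complement trivially exactly when the determinant is non-zero.

(iii) First consider one space $\mathbb F_q^m$. Let $N_i$ send a function $f$ on $i$-dimensional subspaces to the function $Y\mapsto\sum_{X\subset Y}f(X)$ on $(i+1)$-dimensional subspaces. Comparing matrix entries gives
$$N_i^{\mathsf T}N_i=N_{i-1}N_{i-1}^{\mathsf T}+([m-i]_q-[i]_q)I.$$
These operators and their transposes send functions of mean zero to functions of mean zero. Let $\sigma_i$ be the Euclidean operator norm of $N_i$ on such functions. Then $\sigma_0=0$ and $\sigma_i^2\le\sigma_{i-1}^2+[m-i]_q-[i]_q$. Induction gives $\sigma_i^2\le q[i]_q[m-i-1]_q$.

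With respect to the uniform probability measures, the averaging operator $N_i/[i+1]_q$ therefore has squared norm at most
$$\frac{q[i]_q[m-i-1]_q}{[i+1]_q[m-i]_q}\le\frac1q$$
on functions of mean zero.

Since every $e_j\ge1$, averaging from $\mathcal L_0$ to $\mathcal L_1$ is a tensor product of $T$ such operators. Each preserves constants, so the product obeys the same bound on functions of mean zero. Averaging further to $\mathcal L_r$ cannot increase the norm. Apply this to $1_{\mathcal P}-\mu(\mathcal P)$ and use the Cauchy–Schwarz inequality. ∎

We next define the random walk. Let $1\le r_1\le\dots\le r_T$ be integers with $r_j\le e_j$. The walk $S_0,S_1,\dots,S_{2T+1}$ visits, in order, the levels
$$n,\quad r_T-1,\ r_T,\quad r_{T-1}-1,\ r_{T-1},\quad\dots,\quad r_1-1,\ r_1,\quad0.\tag{5}$$
Choose $S_0$ uniformly. At step $i$, draw a fresh uniformly random flag $C_i$ through $S_{i-1}$, and let $S_i$ be its member on the required level.

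Odd steps go down, and even steps go up by one level. By symmetry, each $C_i$ is a uniform flag and each $S_i$ is uniform on its level. Given the past, $S_i$ is uniform among the tuples on its level that are comparable with $S_{i-1}$.

**Lemma 5.** *(i) If a set $\mathcal C$ contains at least a fraction $\delta$ of all flags, then*
$$\Pr(C_1,\dots,C_{2T}\in\mathcal C)\ge\delta^{4^T}.$$

*(ii) The law of $(S_0,S_{2T+1})$ is at total variation distance $o(1)$ from the uniform law on $\mathcal L_n\times\mathcal L_0$.*

*Proof.* (i) Let $E_i$ be the event that $C_1,\dots,C_i\in\mathcal C$. Let $h(S)=\Pr(E_i\mid S_i=S)$, and let $g(S)$ be the fraction of flags through $S$ that lie in $\mathcal C$. As $C_i$ is uniform, we have $h(S)\le\Pr(C_i\in\mathcal C\mid S_i=S)=g(S)$. Therefore
$$\Pr(E_{i+1})=\mathbb E[h(S_i)g(S_i)]\ge\mathbb E[h(S_i)^2]\ge\Pr(E_i)^2.$$
The assertion follows from $\Pr(E_1)\ge\delta$.

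(ii) Fix a coordinate $j$ and put $B=S_0^j$, which has codimension $j$ in $V_j$. We follow the space $S_i^j+B$ along the walk.

A downward step replaces a space $Y$ by a uniform subspace $X\subseteq Y$ of a prescribed dimension, which is at least $j$. The codimension of $Y\cap B$ in $Y$ is at most $j$. By Lemma 4(i), with probability $1-o(1)$ we have $X+(Y\cap B)=Y$, and so $X+B=Y+B$.

An upward step never shrinks $S_i^j+B$. The last $j$ upward steps end on levels $r_j,\dots,r_1$. These are at most $e_j$, so each of these steps adds one dimension in coordinate $j$. Suppose such a step starts at $X$ with $X+B\ne V_j$. By Lemma 4(i), applied in $V_j/X$, it enlarges $X+B$ with probability $1-o(1)$.

It follows that, with probability $1-o(1)$, we have $S_{2T+1}^j\oplus S_0^j=V_j$ for every $j$. The law of $(S_0,S_{2T+1})$ is invariant under $\prod_j\mathrm{GL}(V_j)$, and this group is transitive on such complementary pairs. So the law is $o(1)$-close to the uniform law on complementary pairs. By Lemma 4(i), the same is true of the uniform law on $\mathcal L_n\times\mathcal L_0$. ∎

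The following lemma uses exterior products to test whether two subspaces meet, as in Lovász [17].

**Lemma 6.** *Let $F^d=U_Q\oplus W_Q$ with $\dim U_Q=\tau$ for every $Q$ in a finite non-empty set $\mathcal Q$, and let $0<\varepsilon<1$. Then there is a set $\mathcal P\subseteq\mathcal Q$ with $|\mathcal P|\ge\varepsilon^{2^d}|\mathcal Q|$ such that at most $\varepsilon|\mathcal P|^2$ pairs $(Q,P)\in\mathcal P^2$ have $U_P\cap W_Q\ne0$.*

*Proof.* Let $u_Q$ and $w_Q$ be the exterior products of bases of $U_Q$ and $W_Q$. Then $U_P\cap W_Q\ne0$ if and only if $u_P\wedge w_Q=0$.

Start with $\mathcal P=\mathcal Q$. If there are more than $\varepsilon|\mathcal P|^2$ such pairs, then for some $Q\in\mathcal P$ the set $\{P\in\mathcal P:u_P\wedge w_Q=0\}$ has more than $\varepsilon|\mathcal P|$ members. Replace $\mathcal P$ by this set. Since $u_Q\wedge w_Q\ne0$, the span of $\{u_P:P\in\mathcal P\}$ no longer contains $u_Q$, so its dimension has dropped. This can happen at most $\binom d\tau\le2^d$ times. ∎

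The last lemma is where subadditivity enters the lower bound.

**Lemma 7.** *Let $\tau\in[1:T]$, and let $c_1,\dots,c_n$ be non-negative integers with $\sum_rc_r<e_\tau$. Then there are $1\le r_1\le\dots\le r_T$ with $r_j\le e_j$ and $\sum_jc_{r_j}<\tau$.*

*Proof.* Let $r_j$ be the first index at which $c_r$ attains its minimum over $r\in[1:e_j]$. The sequence $r_j$ is non-decreasing, and the sequence $c_{r_j}$ is non-increasing.

For $h\ge1$, let $t_h$ be the number of $j$ with $c_{r_j}\ge h$, and put $e_0=0$. Then $c_r\ge h$ for all $r\le e_{t_h}$. Consequently
$$\sum_ht_h=\sum_jc_{r_j},\qquad\sum_he_{t_h}\le\sum_h|\{r:c_r\ge h\}|=\sum_rc_r<e_\tau.$$
If $\sum_ht_h\ge\tau$, choose integers $0\le t'_h\le t_h$ with sum $\tau$. Subadditivity and monotonicity give $e_\tau\le\sum_he_{t'_h}\le\sum_he_{t_h}$, a contradiction. ∎

*Proof of Theorem 2.* In view of (4), suppose that $G_q$ has a $(d,\tau)$-code $(U_P,W_P)$ over some finite field, with $\tau\le T$ and $d<\ell_\tau$. We derive a contradiction for all $q$ beyond a bound that depends only on $\ell_1,\dots,\ell_T$.

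For a tuple $X$, let $\phi(X)$ be the sum of the $U_P$ over all vertices $P\subseteq X$. The map $\phi$ preserves inclusion. For every vertex $P$, we have
$$\phi(P)=U_P,\qquad\phi(P^\perp)\subseteq W_P,\tag{6}$$
the second relation by (2).

Call a flag $(Z_r)$ *proper* if $Z_0$ and $Z_n^\perp$ are vertices. By Lemma 4(ii), at least half of all flags are proper when $q$ is large. For a proper flag, the increments
$$c_r=\dim\phi(Z_r)-\dim\phi(Z_{r-1})\qquad(r\in[1:n])$$
are non-negative. By (6), their sum is at most $d-2\tau<e_\tau\le n$. There are thus at most $n^n$ possible increment vectors. Choose a most common one, $(c_r)$, and let $\mathcal C$ be the set of proper flags having it. Then $\mathcal C$ contains at least a fraction $\delta=1/(2n^n)$ of all flags.

Take $r_1,\dots,r_T$ from Lemma 7 and run the walk (5). Put $Q=S_0^\perp$ and $P=S_{2T+1}$. Let $E$ be the event that $C_1,\dots,C_{2T}\in\mathcal C$. By Lemma 5(i),
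$$\Pr(E)\ge\eta:=\delta^{4^T}.$$

On $E$, the tuple $Q$ is a vertex, because $C_1$ is proper. Moreover, the upward steps raise $\dim\phi$ by $c_{r_T},\dots,c_{r_1}$. Applying (1) along the walk gives
$$\Delta(\phi(P),\phi(Q^\perp))\le\sum_jc_{r_j}<\tau.$$
If $P$ is also a vertex, then (6) yields $\Delta(U_P,W_Q)<\tau=\dim U_P$. Hence
$$E\text{ holds and }P\text{ is a vertex}\ \Longrightarrow\ U_P\cap W_Q\ne0.\tag{7}$$

Let $\mathcal Q$ be the set of $R\in\mathcal L_0$ with $\Pr(E\mid Q=R)\ge\eta/2$. Its members are vertices. Since $Q$ is uniform, $\mu(\mathcal Q)\ge\eta/2$. Apply Lemma 6 with $\varepsilon=\eta/4$ to obtain $\mathcal P\subseteq\mathcal Q$. Its measure satisfies
$$\rho:=\mu(\mathcal P)\ge(\eta/2)(\eta/4)^{2^{\ell_T}}.\tag{8}$$
We estimate $\pi=\Pr(E,\ Q\in\mathcal P,\ P\in\mathcal P)$ in two ways.

The event $E'=E\cap\{Q\in\mathcal P\}$ has probability at least $\eta\rho/2$, and it is determined before the last step. The tuple $S_{2T}$ is uniform on level $r_1\ge1$. So Lemma 4(iii) gives
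$$\pi=\mathbb E\big[1_{E'}\,\mu_{S_{2T}}(\mathcal P)\big]\ge\rho\Pr(E')-q^{-1/2}\ge\frac{\eta\rho^2}{2}-q^{-1/2}.$$

On the other hand, by (7), every outcome counted by $\pi$ has $(Q,P)\in\mathcal P^2$ and $U_P\cap W_Q\ne0$. By the choice of $\mathcal P$, such pairs make up at most a fraction $\eta\rho^2/4$ of $\mathcal L_0^2$. So Lemma 5(ii) gives
$$\pi\le\frac{\eta\rho^2}{4}+o(1).$$

Thus $\eta\rho^2=o(1)$. But $\eta$ and the lower bound in (8) are positive and depend only on $\ell_1,\dots,\ell_T$. This is a contradiction for large $q$. ∎

## V. Application

### A. Converting a Given Code

**Corollary 1.** *Let $k,t,\tau,a,b$ be as in Theorem 1.*

*(i) For every $q$ there is a finite extension $F$ of $\mathbb F_q$, depending only on $q,k,t$, such that every digraph with a $(k,t)$-code over $\mathbb F_q$ has an $(ak-2b,\tau)$-code over $F$.*

*(ii) For every sufficiently large $q$, some undirected graph has a $(k,t)$-code over $\mathbb F_q$ and no $(d,\tau)$-code with $d<ak-2b$ over any finite field.*

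*Proof.* For (i), compose the homomorphism of Lemma 1 with the code for $H^q_{k,t}$ from Theorem 1. For (ii), apply Theorem 2 with $T=\max(t,\tau)$ to the admissible sequence $\ell_j=2j+\lceil j/t\rceil(k-2t)$. It has $\ell_t=k$ and $\ell_\tau=ak-2b$. ∎

### B. Rates at Finite Block Length

Fix a characteristic $p$, and write $R(t)=\Lambda_p(G,t)/t$. For all integers $s\ge1$ and $T\ge2$, Theorem 2 gives undirected graphs with each of the following behaviours.

**Example 1.** Taking $e_t=s$ gives $R(t)=2+s/t$ for all $t\le T$. Since $e_t$ is always non-decreasing, no problem with $R(1)=2+s$ improves faster.

**Example 2.** Take $e_t=st$ for $t<T$ and $e_T=s(T-1)$. Then $R(t)=2+s$ for all $t<T$, while $R(T)=2+s-s/T$. So the first gain from vector coding can occur at any prescribed block length, already when the scalar optimum is $3$.

**Example 3.** Take $e_t=s$ for $t<T$ and $e_T=2s$. Then $R(T-1)=2+s/(T-1)$ and $R(T)=2+2s/T$. For $s\gg T\gg1$, adding one symbol to each message almost doubles the optimal rate. The factor $2$ is never reached, because for $\tau\ge t$ admissibility gives $\ell_\tau\le\lceil\tau/t\rceil\ell_t<2\tau\ell_t/t$.

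### C. Change of Block Length over a Fixed Field

Lemma 2 saves two transmissions per symbol over a large field, but only one over an arbitrary field. For large $k$, the weaker bound is exact.

**Theorem 3.** *Let $1\le\tau\le t$ and $k\ge\max\{(t+1)^2,28\}$. For every prime power $q$,*
$$L_q(H^q_{k,t},\tau)=k-(t-\tau).$$

*Proof.* The upper bound follows from Lemma 2(ii). For the lower bound, suppose that a shorter code exists. After padding with zero transmissions, we may assume that it has length $d=k-t+\tau-1$. Let $\phi$ be the map of Lemma 3.

We use a theorem of Delsarte [18]: for $1\le t\le i\le m$, there are $q^{m(i-t+1)}$ matrices of size $i\times m$ over $\mathbb F_q$ whose pairwise differences have rank at least $t$. Take $i=\lfloor k/2\rfloor$ and $m=k-i$. As in [19], pass from each matrix $M$ to the row space of $(I\mid M)$. For two such spaces, $\Delta$ equals $\operatorname{rank}(M-M')\ge t$.

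By Lemma 3, their images under $\phi$ are distinct, have pairwise $\Delta\ge\tau$, and have dimensions in $[\tau:d-\tau]$. The numbers $k-i$ and $i-t+1$ have sum $k-t+1$ and differ by at most $t$. So the number of images is at least
$$q^{((k-t+1)^2-t^2)/4}.\tag{9}$$

We compare this with the usual packing bound. Consider the images of dimension $h$, and put $g=h-\tau+1$. No two of them contain a common $g$-dimensional subspace. The number of $g$-dimensional subspaces of $\mathbb F_q^N$ lies between $q^{g(N-g)}$ and $4q^{g(N-g)}$. Hence there are at most $4q^{g(d-h)}$ images of dimension $h$. Since $g+(d-h)=k-t$, the total number of images is at most $4k\,q^{(k-t)^2/4}$.

Together with (9), this gives
$$q^{(2k-2t+1-t^2)/4}\le4k.$$
The exponent exceeds $k/4$, because $k\ge(t+1)^2$. But $2^{k/4}>4k$ for $k\ge28$, a contradiction. ∎

In particular, in this range, converting a $(k,t)$-code into a scalar linear code requires, in the worst case, exactly $k-t+1$ transmissions over the original field and exactly $k-2t+2$ over a large extension.
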